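# Where to Put the Reliable Bits: Exact Limits of Unequal Data Protection Over BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal data protection (UDP) makes some bits of an LDPC code more reliable than others. It has been analyzed for a balanced placement, in which all checks meet the same number of bits of each reliability. We ask whether another placement, or another code of the same sparsity, can do better. Over the erasure channel the answer is no, provided that the column weight $d$ is an integer at least 3, each balanced check has at least four bits of the worst reliability, and no bit is punctured. Under these conditions, the Bethe entropy of the balanced $(d,k)$-regular ensemble bounds from below the conditional entropy of every parity-check matrix with the same dimensions and the same average column weight at each reliability level. The bound holds at every block length and over every field, without assumptions of regularity, randomness, or girth. Spatially coupled balanced codes attain the resulting threshold with vanishing rate loss. In particular, for integers $k>d\ge3$, the best erasure threshold at design rate $1-d/k$ and average column weight $d$ is exactly the Maxwell threshold of the $(d,k)$-regular ensemble. Over the binary symmetric channel we prove a narrower result, which bounds the Gallager A threshold of every doping placement in regular codes with few short cycles.

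## I. Introduction

A low-density parity-check (LDPC) code [1] need not see the same channel at every position. In unequal data protection (UDP) some bits are made more reliable, and in doping they are known to the decoder. Dabak, Tiryaki, Calderbank, and Hareedy [2] computed the resulting threshold gains over the binary symmetric channel (BSC), following related work that includes the binary erasure channel (BEC) [3]. They take a regular code with variable node (VN) degree $d$ and check node (CN) degree $k$, and put exactly $x$ reliable VNs on every CN. We call this placement *balanced*.

Balance is only one choice. The reliable bits could be clustered or tailored to the graph, and the graph could be irregular or have short cycles. The value of UDP at a given sparsity is the best threshold over all such choices. Density evolution (DE) [4] evaluates one ensemble at a time and does not give this value.

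To our knowledge, the answer was unknown even for equally reliable bits, where the question is Gallager's problem of density versus performance [1], [5]–[7]. For a matrix with $n$ columns, $nd/k$ rows, and $nd$ nonzero entries, the standard BEC converse counts the rows that meet an erasure:

$$\epsilon\le \frac dk\big(1-(1-\epsilon)^k\big).\tag{1}$$

Sharper results are available for random ensembles and for graphs with a prescribed local limit [8]–[10]. They do not exclude a better graph with a different structure.

We close this gap for the BEC, and we obtain three results.

First, let $d\ge3$ be an integer, let all erasure probabilities be below 1, and let the worst one occur at least four times per balanced check. Then the Bethe entropy of the balanced ensemble is a lower bound for every matrix of the same sparsity and every placement (Theorem 1). The condition "at least four" holds for all degree pairs tabulated in [2].

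Second, under the same conditions, coupled balanced codes meet the bound at the threshold, with vanishing rate loss. This gives the exact limit of UDP (Theorem 3) and replaces (1) by the sharp bound when $k>d\ge3$ are integers. For example, no sequence of rate-$1/2$ parity-check matrices with three nonzero entries per column on average has a threshold above $0.4882$, whatever the field or the decoder.

Third, for the BSC with Gallager A decoding, the stability expression derived in [2] bounds the threshold of every doping placement in regular codes with few short cycles. Only asymptotically balanced placements can decode at this bound (Theorem 4).

The main new tool is an inequality that controls what happens when two coordinates of a linear code are identified. Its use is modeled on the capacity method of Gurvits [11] and on the Bethe bounds of Straszak and Vishnoi [12], which concern partition functions. We apply this scheme to an expected nullity, with Harris' inequality in place of real stability. The achievability proof is the shift argument of [13], applied to spatial coupling [14].

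Section II fixes notation. Sections III and IV prove the BEC converse and its tightness. Section V treats the BSC, and Section VI lists what remains open.

## II. Preliminaries

Logarithms are natural, and inequalities between vectors are coordinatewise.

### A. UDP Setup

A *profile* is a vector $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_k)\in[0,1)^k$. The erasure version of the setup in [2] has $x$ small entries and $k-x$ large ones. For doping, the small entries are zero. Our main results assume:

**(A)** $d\ge3$ is an integer, and the largest entry of $\boldsymbol\epsilon$ is positive and occurs at least four times.

A *design* consists of a matrix $H$ over a field $\mathbb F$ and a partition of its $n$ columns into $k$ classes of equal size. Symbols of class $j$ are erased independently with probability $\epsilon_j$. We require only that

- $H$ has at most $nd/k$ rows;
- for each positive value in the profile, the columns with that erasure probability have average weight at most $d$.

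Every placement in every $(d,k)$-regular code is a design. A design is *balanced* if all columns have weight $d$ and each row has one nonzero entry in each class. An *asymptotic design* is a sequence that meets the requirements on class sizes, rows, and total weights up to errors $o(n)$.

For a linear code $\mathcal C$ whose coordinate $v$ is erased with probability $\epsilon_v$, let $E$ be the erased set and put

$$f_{\mathcal C}=\mathbb E\,\dim\{w\in\mathcal C:\operatorname{supp}w\subseteq E\}.$$

Write $f_H$ when $\mathcal C=\ker H$. Over a finite field, this is the conditional entropy of the codeword, measured in symbols. It is at most the expected number of symbols that the received word leaves undetermined. An asymptotic design is *decodable* if that number is $o(n)$.

### B. BEC - DE Equations for the Balanced Ensemble

Define

$$G(a)=\sum_j a_j-1+\prod_j(1-a_j),\qquad F(b)=\frac1d\sum_j\epsilon_jb_j^d .$$

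We use $G$ for vectors of any length. Let $a_j$ and $b_j$ be the erasure probabilities of VN-to-CN and CN-to-VN messages of class $j$. The DE equations are $b=\nabla G(a)$ and $a=\nabla F(b)$, that is,

$$b_j=1-\prod_{i\ne j}(1-a_i),\qquad a_j=\epsilon_jb_j^{d-1}.\tag{2}$$

Both maps preserve order. The Bethe entropy per CN is

$$\Phi(a)=F(b)+G(a)-a\cdot b,\qquad b=\nabla G(a).$$

Let $N$ be a sum of independent Bernoulli variables with means $a_j$. Then $G(a)=\mathbb E(N-1)^+$ and $a\cdot b=\mathbb E[N;N\ge2]$. At a fixed point of (2) we have $F(b)=a\cdot b/d$, and so

$$\Phi(a)=G(a)-\Big(1-\frac1d\Big)a\cdot b=\frac1d\,\mathbb E[N-d;\,N\ge2].\tag{3}$$

Let $\Phi^*(\boldsymbol\epsilon)$ be the maximum of $\Phi$ over the fixed points. Since $a=0$ is a fixed point, $\Phi^*\ge0$.

## III. BEC - Any Decoder

**Theorem 1.** *Assume (A). Every design, of any length and over any field, satisfies*

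$$f_H\ge\frac{nd}{k}\,\Phi^*(\boldsymbol\epsilon).$$

*Every asymptotic design satisfies the same bound up to $o(n)$.*

We first bound $f_H$ by a sum of terms, one for each VN and CN. We then bound each CN term by a linear function of the CN's composition. The result no longer depends on how the graph is wired.

### A Bound for Every Matrix

For a linear code $\mathcal C\subseteq\mathbb F^I$ and weights $s\in(0,1]^I$, define

$$K_s(\mathcal C)=\inf_{\epsilon\in(0,1]^I}\Big[f_{\mathcal C}(\epsilon)-\sum_{i\in I}s_i\log\epsilon_i\Big].$$

This quantity is additive over direct sums. To *glue* coordinates $i$ and $j$ means to impose $w_i=w_j$ and then delete coordinate $j$.

**Lemma 1.** *Suppose $s_i=s_j=\sigma$, and let $\mathcal C'$ be obtained from $\mathcal C$ by gluing $i$ and $j$. Then*

$$K_s(\mathcal C')\ge K_s(\mathcal C)+\sigma\log\sigma-\sigma .$$

*Proof.* Fix the erasure probabilities outside $\{i,j\}$, and let $E$ be the erased set there. Let $f_0$ be the expected dimension of the space of words supported in $E$. Let $\mathcal D\subseteq\mathbb F^2$ be the projection onto $(i,j)$ of the words supported in $E\cup\{i,j\}$. Put

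$$A=\Pr\{(1,0)\in\mathcal D\},\qquad B=\Pr\{\mathcal D\not\subseteq\mathbb F\times\{0\}\}.$$

Erasing $i$ adds one dimension exactly when $(1,0)\in\mathcal D$. Erasing $j$ afterward adds at most one more, and adds none if $\mathcal D\subseteq\mathbb F\times\{0\}$. This is true whether or not $i$ was erased. Hence

$$f_{\mathcal C}\le f_0+A\epsilon_i+B\epsilon_j.\tag{4}$$

The events defining $A$ and $B$ are increasing in $E$, and their intersection is $\{\mathcal D=\mathbb F^2\}$. By Harris' inequality [15], increasing events under a product measure are nonnegatively correlated. Therefore

$$f_{\mathcal C'}=f_0+\epsilon_i\Pr\{(1,1)\in\mathcal D\}\ge f_0+AB\epsilon_i.\tag{5}$$

For $0\le M\le1$, let

$$\chi(M)=\inf_{0<\xi\le1}(M\xi-\sigma\log\xi)=\begin{cases}M,&M\le\sigma,\\ \sigma+\sigma\log(M/\sigma),&M\ge\sigma.\end{cases}$$

The function $r\mapsto\chi(e^r)$ has derivative $\min(e^r,\sigma)$, so it is convex. It follows that

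$$\chi(A)+\chi(B)\le\chi(AB)+\chi(1),$$

including the case $AB=0$ by continuity.

Let $R=f_0-\sum_{l\ne i,j}s_l\log\epsilon_l$. By (4), $K_s(\mathcal C)\le R+\chi(A)+\chi(B)$. By (5), the expression minimized in $K_s(\mathcal C')$ is at least

$$R+\chi(AB)\ge K_s(\mathcal C)-\chi(1).$$

Finally, $\chi(1)=\sigma-\sigma\log\sigma$. ∎

**Proposition 1.** *Let $H$ be any matrix, with column weights $d_v$ and row supports $\partial c$. For all $\epsilon,s\in(0,1]^n$,*

$$f_H\ge\sum_v\big[s_v\log\epsilon_v+(d_v-1)(s_v\log s_v-s_v)\big]+\sum_c\inf_{\xi\in(0,1]^{\partial c}}\Big[G(\xi)-\sum_{v\in\partial c}s_v\log\xi_v\Big].\tag{6}$$

*Proof.* For each row $c$, take the single-check code on a private copy of $\partial c$. Its expected nullity at erasure probabilities $\xi$ is $G(\xi)$. Form the direct sum of these codes, and give weight $s_v$ to every copy of $v$.

For each zero column $v$, add a summand $\mathbb F$. This contributes $s_v-s_v\log s_v$ to $K_s$. For every other column, glue its copies together in $d_v-1$ steps. The resulting code is $\ker H$. Lemma 1 and the inequality $f_H\ge K_s(\ker H)+\sum_vs_v\log\epsilon_v$ give (6). ∎

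### A Linear Bound at the CNs

Put

$$g(u)=\frac{u\log(1/u)}{1-u},\qquad 1-g(1-z)=\sum_{r\ge1}\frac{z^r}{r(r+1)}.\tag{7}$$

The series shows that $g$ is increasing and concave on $(0,1)$. Also, $g(0^+)=0$.

Fix $t\in(0,1)$. Call a pair $(a,b)$ *admissible* if

$$0<a\le b<1,\qquad(1-a)(1-b)=t,\qquad g(a)+g(1-b)\le1.$$

For such a pair, define

$$s=ab,\qquad\varphi(\xi)=\xi-s\log\xi+t\log(1-\xi).$$

Also let $\beta=t-t\log t-1$, and note that $\beta\le0$.

**Lemma 2.** *For any $r\ge0$ admissible pairs $(a_j,b_j)$ and any $\xi\in(0,1]^r$,*

$$G(\xi)-\sum_js_j\log\xi_j\ge\beta+\sum_j\varphi_j(a_j).$$

*Proof.* The case $r=0$ is the inequality $\beta\le0$. For an admissible pair,

$$\varphi'(\xi)=-\frac{(\xi-a)(\xi-b)}{\xi(1-\xi)}.\tag{8}$$

Thus $\varphi$ decreases on $(0,a]$, increases on $[a,b]$, and decreases on $[b,1)$. Direct substitution also gives

$$\varphi(a)+\beta=(1-a)\,b\,\big[g(a)+g(1-b)-1\big]\le0.\tag{9}$$

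The left side of the lemma tends to infinity when a coordinate tends to zero. We may therefore take $\xi$ to be a minimizer, labeled so that $\xi_1$ is its largest coordinate. Each partial derivative at $\xi$ is nonpositive. For $j\ge2$, this gives

$$\frac{s_j}{\xi_j}\ge1-\prod_{i\ne j}(1-\xi_i)\ge\xi_1\ge\xi_j .$$

Hence $\xi_j\le\sqrt{s_j}\le b_j$, and (8) yields $\varphi_j(\xi_j)\ge\varphi_j(a_j)$.

Let $P=\prod_{j\ge2}(1-\xi_j)\in(0,1]$. The left side of the lemma equals $\sum_{j\ge2}\varphi_j(\xi_j)+\Delta$, where

$$\Delta=\xi_1-s_1\log\xi_1+(1-\xi_1)P-t\log P-1 .$$

It remains to show that $\Delta\ge\varphi_1(a_1)+\beta$. We minimize over $P\in(0,1]$.

If $\xi_1\ge1-t$, the minimum is at $P=1$. Then $\Delta\ge-s_1\log\xi_1\ge0$, and (9) applies.

If $\xi_1<1-t$, the minimum is at $P=t/(1-\xi_1)$. By (8),

$$\Delta\ge\varphi_1(\xi_1)+\beta\ge\min\{\varphi_1(a_1),\varphi_1(1-t)\}+\beta.$$

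Since $\varphi_1(1-t)+\beta=-s_1\log(1-t)\ge0$, (9) applies again. ∎

### Admissibility of the Fixed Points

**Lemma 3.** *Assume (A). Let $a\ne0$ be a fixed point with $\Phi(a)\ge0$, and put $t=\prod_j(1-a_j)$. Then $(a_j,b_j)$ is admissible whenever $\epsilon_j>0$.*

*Proof.* If $a_i>a_j$, then $b_i\le b_j$, and (2) forces $\epsilon_i>\epsilon_j$. So the largest entry $a_{\max}$ occurs at least four times. Consequently, $a_j\le a_{\max}\le b_j<1$ for all $j$, and $a_j>0$ whenever $\epsilon_j>0$. The identity $(1-a_j)(1-b_j)=t$ follows from (2).

Put $z=1-a_{\max}$ and $u=t/z$. Since $g$ is increasing and $1-b_j\le u$, it suffices to prove

$$g(u)\le1-g(1-z).\tag{10}$$

Four entries equal $a_{\max}$, so $u\le z^3$. We claim that also $u\le z/5$.

Suppose not. Then $z^2>1/5$, so $z>0.44$. By (3), $\mathbb E[N\mid N\ge2]\ge3$. The law of a sum of independent Bernoulli variables is log-concave. Adding another such variable therefore increases the sum in likelihood-ratio order, and cannot decrease this conditional mean. Add variables with means at most $a_{\max}$ until $u=z/5$, that is, until $t=z^2/5$. For the enlarged family,

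$$0\le\mathbb E[N-3;N\ge2]=3t-3+\sum_j\Big(a_j+\frac{2ta_j}{1-a_j}\Big).\tag{11}$$

For $0\le\alpha\le a_{\max}$, we have

$$\alpha+\frac{2t\alpha}{1-\alpha}\le(1+2t)\log\frac1{1-\alpha}.$$

Indeed, equality holds at zero, and the derivative of the left side minus the right side is $\frac{\alpha}{1-\alpha}\big(\frac{2t}{1-\alpha}-1\big)\le0$.

Apply this bound to all terms of (11) except four with $a_j=a_{\max}$. The logarithms sum to $\log(z^4/t)=\log(5z^2)$. Hence

$$0\le1-2.4z-z^2+(1+0.4z^2)\log(5z^2).$$

The tangent at $z=3/4$ gives $\log(5z^2)\le\frac83z-0.965$. The right side is thus at most

$$0.035+\tfrac4{15}z-1.386z^2+\tfrac{16}{15}z^3 .$$

This cubic is convex on $[0.44,1]$ and is below $-0.01$ at both endpoints. The contradiction proves the claim.

By (7), the right side of (10), divided by $z$, is at least $\frac12+\frac z6$. If $z\le0.4$, then

$$\frac{g(u)}z\le\frac{3z^2\log(1/z)}{1-z^3}<0.48,$$

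because the middle expression is increasing on $(0,0.4]$. If $z\ge0.4$, concavity of $g$ gives

$$\frac{g(u)}z\le\frac{g(z/5)}z\le\frac{g(0.08)}{0.4}<0.55<\frac12+\frac z6 .$$

This proves (10). ∎

### Proof of Theorem 1

We may assume $\Phi^*>0$. Take a maximizing fixed point and define $t$ as in Lemma 3. Delete the columns with erasure probability zero, which does not change $f_H$. Give each remaining column $v$ the pair $(a_j,b_j)$ of its class, and put $s_v=a_vb_v$.

Let $m$ be the number of rows. Proposition 1 and Lemmas 2 and 3 give

$$f_H\ge m\beta+\sum_v\big[s_v\log\epsilon_v-s_v\log s_v+s_v+d_v\gamma_v\big],\tag{12}$$

where

$$\gamma_v=s_v\log s_v-s_v+\varphi_v(a_v)=a_vb_v\log b_v+a_v(1-b_v)+t\log(1-a_v).$$

Using $\log b\le b-1$ and $\log(1-a)\le-a$, we find

$$\gamma_v\le a_v(1-b_v)(a_v-b_v)\le0.$$

Classes with equal erasure probabilities have equal pairs, by the first step of Lemma 3. Since $\beta$ and all $\gamma_v$ are nonpositive, we may replace $m$ by $nd/k$ and every $d_v$ by $d$ in (12).

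Substitute $\epsilon_v=a_v/b_v^{d-1}$. The bracket in (12) becomes

$$a_vb_v+d\,a_v(1-b_v)+d\,t\log(1-a_v).$$

Now sum over the classes, noting that those with $\epsilon_j=0$ have $a_j=0$. Since $\sum_j\log(1-a_j)=\log t$, the terms $t\log t$ cancel, leaving

$$f_H\ge\frac{nd}k\Big[\sum_ja_j-1+t-\Big(1-\frac1d\Big)a\cdot b\Big]=\frac{nd}k\,\Phi(a).$$

The coefficients in (12) do not depend on $n$. Errors of $o(n)$ in the counts therefore change the bound by $o(n)$. ∎

## IV. BEC - Peeling Decoder

We now show that the converse gives the exact threshold.

**Theorem 2.** *Assume (A), and suppose that $\Phi<0$ at every nonzero fixed point. Then there is a binary asymptotic design that is decodable by peeling. All its columns have weight $d$, and all but $o(n)$ of its rows have exactly one nonzero entry in each class.*

### DE Equations for the Coupled Code

Fix a width $w$, a length $L$, and a multiple $M$ of $w$. At each position $1\le i\le L$, place $M$ VNs of each class. At each position $1\le c\le L+w-1$, place $dM$ CNs, each with one socket per class.

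Split the $dM$ edges of class $j$ at position $i$ uniformly into $w$ equal groups. Send the groups to positions $i,\dots,i+w-1$, and attach the arriving edges uniformly to distinct sockets of class $j$. Unused sockets stay empty.

The code has $n=kML$ columns of weight $d$ and $(nd/k)(1+(w-1)/L)$ rows. Only CNs at the $2(w-1)$ boundary positions can have empty sockets.

For any fixed number of iterations, the usual local tree limit [4] as $M\to\infty$ gives the recursion

$$a_i=\mathbf 1_{\{1\le i\le L\}}\nabla F(\bar b_i),\qquad b_c=\nabla G(\bar a_c),\tag{13}$$

$$\bar a_c=\frac1w\sum_{r=0}^{w-1}a_{c-r},\qquad\bar b_i=\frac1w\sum_{r=0}^{w-1}b_{i+r}.$$

In this recursion and the following proof, subscripts denote positions, and $a_i,b_c\in[0,1]^k$. Initially, $a_i=\boldsymbol\epsilon$ for $1\le i\le L$.

*Proof of Theorem 2.* By monotonicity, (13) is bounded above by the recursion with $L=\infty$. The iterates of the latter are nonincreasing in time and nondecreasing in position. They converge to a solution of (13) that is nondecreasing in position. Its limits $a_\infty,b_\infty$ as the position tends to infinity solve (2).

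All four sequences vanish at sufficiently negative positions, and $\nabla F(\bar b_i)\ge a_i$ for every $i\in\mathbb Z$. Telescoping and the monotonicity of the gradients give

$$F(b_\infty)\ge\sum_ia_i\cdot(\bar b_{i+1}-\bar b_i),$$

$$G(a_\infty)\ge\sum_cb_{c-1}\cdot(\bar a_c-\bar a_{c-1})=\sum_i\bar b_{i-1}\cdot(a_i-a_{i-1}),$$

$$a_\infty\cdot b_\infty=\sum_i\big[a_i\cdot(\bar b_{i+1}-\bar b_i)+\bar b_i\cdot(a_i-a_{i-1})\big].$$

Each coordinate of $\bar b_i-\bar b_{i-1}$ is at most $1/w$. Therefore

$$\Phi(a_\infty)\ge-\sum_i(\bar b_i-\bar b_{i-1})\cdot(a_i-a_{i-1})\ge-\frac kw .$$

A fixed point of (2) satisfies $a_{\max}\le((k-1)a_{\max})^{d-1}$. Since $d\ge3$, the nonzero fixed points are bounded away from zero and form a compact set. By hypothesis, $\Phi\le-\delta$ on this set for some $\delta>0$.

Choose $w>k/\delta$. Then $a_\infty=0$, so (13) converges to zero for every $L$. A diagonal sequence with $L\to\infty$, enough iterations, and sufficiently large $M$ gives the required design. ∎

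### Exact Thresholds

Let $\rho^*(\boldsymbol\epsilon)$ be the infimum of those $\rho<1/\max_j\epsilon_j$ for which the profile $\rho\boldsymbol\epsilon$ has a nonzero fixed point with $\Phi\ge0$. If there are none, put $\rho^*=1/\max_j\epsilon_j$.

**Theorem 3.** *Assume (A).*

1. *If $0<\rho<\rho^*$, the coupled balanced codes are decodable by peeling at the profile $\rho\boldsymbol\epsilon$.*
2. *If $\rho^*<\rho<1/\max_j\epsilon_j$, no asymptotic design is decodable at that profile, over any field and with any decoder.*

*Proof.* The first statement is Theorem 2. For the second, take a nonzero fixed point $a$ with $\Phi\ge0$ at some $\rho'<\rho$.

Let $T=\nabla F\circ\nabla G$ be the DE map at $\rho\boldsymbol\epsilon$. At this larger profile, $a\le T(a)$ and $\Phi(a)>0$. Along the segment $a_r=a+r(T(a)-a)$, $0\le r\le1$, we have $T(a_r)\ge T(a)\ge a_r$. The Hessian of $G$ has nonnegative entries, so

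$$\frac{d}{dr}\Phi(a_r)=(T(a_r)-a_r)^{\mathsf T}\,\nabla^2G(a_r)\,(T(a)-a)\ge0 .$$

Repeating this step, the iterates of $T$ increase to a fixed point with $\Phi>0$. Theorem 1 now applies. ∎

For integers $\kappa>d\ge3$, define

$$\epsilon^*(d,\kappa)=\inf\Big\{\frac{a}{(1-(1-a)^{\kappa-1})^{d-1}}:\ 0<a<1,\ \mathbb E[N\mid N\ge2]\ge d\Big\},$$

where $N\sim\mathrm{Bin}(\kappa,a)$. This is the Maxwell threshold of the $(d,\kappa)$-regular ensemble [8]. Theorem 3 and (3) give the following.

**Corollary 1.** *Let $\kappa>d\ge3$ be integers. Among all sequences of matrices with $n$ columns, at most $(d/\kappa+o(1))n$ rows, and at most $(d+o(1))n$ nonzero entries, the supremum of decodable erasure probabilities is $\epsilon^*(d,\kappa)$.*

*In particular, suppose a fraction $x/k$ of the bits of a $(d,k)$-regular code is doped, with $k-x=\kappa$. No code and no placement can tolerate an erasure probability above $\epsilon^*(d,\kappa)$ on the remaining bits.*

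Balanced doping of a random regular graph leaves a random $(d,\kappa)$-regular code. Its maximum a posteriori (MAP) threshold is known to be $\epsilon^*(d,\kappa)$ [8], [10]. Thus, for doping, the uncoupled ensemble of [2] is itself optimal under MAP erasure decoding.

### UDP Threshold Gains

Table I evaluates the limits for several degree pairs from [2]. The last column is both a converse for every placement and an achievable threshold.

**Table I.** Limits on the erasure probability of the undoped bits, with $x=d=3$.

| $(d,k)$ | $\kappa$ | Capacity bound | Bound (1), with $\kappa$ for $k$ | Exact limit |
|---|---|---|---|---|
| (3,7) | 4 | 0.7500 | 0.7469 | 0.7460 |
| (3,8) | 5 | 0.6000 | 0.5933 | 0.5910 |
| (3,9) | 6 | 0.5000 | 0.4913 | 0.4882 |
| (3,12) | 9 | 0.3333 | 0.3234 | 0.3196 |
| (3,15) | 12 | 0.2500 | 0.2408 | 0.2373 |

The converse also shows that unequal protection never lowers the best average threshold, at any level of protection.

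**Corollary 2.** *Assume (A) and $k>d$. If the mean $\bar\epsilon$ of the profile is below $\epsilon^*(d,k)$, then $\rho^*(\boldsymbol\epsilon)>1$.*

*Proof.* Choose $\rho>1$ with $\rho\boldsymbol\epsilon\in[0,1)^k$ and $\rho\bar\epsilon<\epsilon^*(d,k)$. Take the codes of Theorem 2 for the constant profile $\rho\bar\epsilon$, and assign each column an independent uniform class.

Averaged over this assignment, erasures under $\rho\boldsymbol\epsilon$ are independent with probability $\rho\bar\epsilon$. The class sizes are $n/k+o(n)$ with high probability. Some sequence of assignments is therefore a decodable asymptotic design for $\rho\boldsymbol\epsilon$. Theorem 3 gives $\rho^*\ge\rho$. ∎

## V. BSC - Gallager A Decoder

In Gallager A decoding, a VN sends its received bit unless all other incoming messages contradict it. Doped VNs always send the correct bit.

Extending [16], the authors of [2] derive the stability bound $1/((d-1)(k-x-1))$ on the crossover probability of the undoped bits under balanced doping. They report that it is the threshold for $(d,k)=(5,10)$ and $(5,15)$, with $x=5$. We show that the bound applies to all placements. The last step of the proof is a spectral form of the irregular bipartite Moore bound [17].

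**Theorem 4.** *Consider $(d,k)$-regular Tanner graphs, $d\ge3$, with $n\to\infty$ VNs and $o(n)$ cycles of each fixed length. Dope any fraction $x/k$ of the VNs, where $\kappa=k-x\ge2$ is an integer. Send the others through a BSC with crossover probability $0<p\le1/2$. Suppose that the average message error probability tends to zero as first $n$, and then the number of iterations, tends to infinity. Then*

$$p\le\frac1{(d-1)(\kappa-1)}.$$

*If equality holds, all but $o(n)$ CNs have exactly $x$ doped neighbors.*

*Proof.* Delete the doped VNs. The $m$ CNs now have degrees $k_c$ with mean $\kappa$. Let $B$ be the two-step nonbacktracking matrix on VN-to-CN edges, so that $(Be)(v\to c)$ is the sum of $e$ over the messages used to compute $v\to c$.

Let $e_\ell$ be the vector of error probabilities after $\ell$ iterations on the computation trees. It agrees with the actual error probabilities on all but $o(n)$ edges. Starting from $e_0=p$,

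$$e_{\ell+1}(v\to c)=p\Big(1-\prod_{c'}(1-\pi_{c'})\Big)+(1-p)\prod_{c'}\pi_{c'}.$$

Here $c'$ ranges over the other neighbors of $v$, and $1-2\pi_{c'}=\prod_{u\in\partial c'\setminus v}(1-2e_\ell(u\to c'))$.

By induction, all these probabilities are at most $1/2$. At least one of the incoming messages is wrong whenever an odd number are wrong. Hence, coordinatewise,

$$e_{\ell+1}\ge\frac p2\big(1-\exp(-2Be_\ell)\big)\ge\frac{p\,Be_\ell}{1+2Be_\ell}.\tag{14}$$

Fix $0<\delta<p/2$ and put $q=p-2\delta$. Let $V$ be the set of VNs whose outgoing values of $e_\ell$ are all below $\delta$. Restrict $B$ to the edges leaving $V$, and let $\lambda$ be its spectral radius. Take a nonnegative Perron vector $h$ with maximum entry 1, extended by zero.

If $\lambda q\ge1$, then $p\lambda/(1+2\delta\lambda)\ge1$. Induction in (14) then gives $e_r\ge\delta h$ for all $r$, which contradicts the definition of $V$. Thus $\lambda q<1$.

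Let $A$ and $D$ be the adjacency and degree matrices of the graph on $V$ and all CNs. The Ihara–Bass formula [18] states that $\det(I-uA+u^2(D-I))$ equals $\det(I-uB_1)$ up to a power of $1-u^2$, where $B_1$ is the one-step nonbacktracking matrix. This matrix has spectral radius $\sqrt\lambda$, so the determinant is nonzero for $0\le u\le\sqrt q$. By continuity, $I-\sqrt qA+q(D-I)$ is positive definite.

Evaluate its quadratic form at a vector equal to 1 on $V$, and minimize over the CN coordinates. If $k_c'$ are the CN degrees in this subgraph, we obtain

$$|V|\,(1+q(d-1))\ge\sum_c\omega_q(k'_c),\qquad\omega_q(r)=\frac{qr^2}{1-q+qr}.$$

By hypothesis and Markov's inequality, the fraction of undoped VNs outside $V$ vanishes as $n\to\infty$ and then $\ell\to\infty$. Letting $\delta\to0$ gives

$$\frac\kappa d\,(1+p(d-1))\ge\limsup_{n\to\infty}\frac1m\sum_c\omega_p(k_c)\ge\omega_p(\kappa).$$

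The last step is Jensen's inequality. The outer inequality rearranges to

$$(1-p)\big(1-p(d-1)(\kappa-1)\big)\ge0.$$

If equality holds, strict convexity of $\omega_p$ forces $k_c=\kappa$ for all but $o(n)$ CNs. ∎

## VI. Conclusion

Under (A), we determined the best erasure threshold over all codes and placements of a given sparsity. A balanced placement attains it, with spatial coupling and vanishing rate loss. Irregular degrees, short cycles, and larger fields cannot raise it. The case of equal reliabilities gives the exact tradeoff between density and erasure threshold at integer degrees $k>d\ge3$.

Proposition 1 holds without (A), but we have not found the optimum for noninteger degrees, for punctured bits, or when fewer than four bits per check have the worst reliability. Over the BSC, Theorem 4 identifies the best doping placement only when the balanced Gallager A threshold equals the stability bound. The best placement for belief propagation or MAP decoding on that channel remains open.
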